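# Optimal Representative Datasets for Sigmoid Neural Networks of Any Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A representative dataset is a small dataset that can replace a large one during training. Gonzalez-Diaz, Gutiérrez-Naranjo and Paluzo-Hidalgo proved that a balanced $\varepsilon$-representative dataset changes the mean squared error of a perceptron with weights of norm $R$ by $O(R\varepsilon)$. For data filling a ball of $\mathbb R^n$ and $m$ representatives, this is at best of order $Rm^{-1/n}$. We determine the optimal error in every fixed dimension $n\ge2$. It is of order $\min\{R,m^{1/n}\}^{(n-1)/2}/m$ for balanced subsets, and of order $m^{-1/2-1/(2n)}\exp(-\Theta(m^{1/n}/R))$ when the representatives may carry unequal masses. The lower bounds hold for perceptrons. The upper bounds hold for the error and the gradient of multi-layer sigmoid networks, with constants that depend on the depth and on the $\ell_1$ norms of the later layers but not on the width. One subset serves all these networks and all $R\ge1$ at once.

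## 1 Introduction

The cost of training a neural network grows with the size of the dataset, so it is natural to ask how many points must be kept for the error of every network to remain almost unchanged. Gonzalez-Diaz, Gutiérrez-Naranjo and Paluzo-Hidalgo [7] call a dataset $\varepsilon$-representative if each original point has a representative with the same label within distance $\varepsilon$. Their main theorem assumes that every representative stands for the same number of points. It bounds the change in the mean squared error of a sigmoid perceptron by $\frac{43}{54}R\varepsilon$, where $R$ bounds the norm of the weights. They also show that the accuracy is unchanged if no point is within $\varepsilon$ of the decision boundary. Multi-layer networks are studied there only experimentally, and a proof for them is left open.

For data filling the unit ball of $\mathbb R^n$, a set of $m$ representatives has $\varepsilon\gtrsim m^{-1/n}$. Better rates are known by other methods.

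- Random sampling gives error $O(m^{-1/2})$ for networks of any width with $\ell_1$-bounded layers [2].
- Matoušek's theorem on half-spaces [10] gives $O(m^{-1/2-1/(2n)})$ for a perceptron, and this is optimal if the weights are unrestricted [1]. The method extends to linear combinations of neurons (see Siegel [13]). It does not directly cover the squared error of such a combination, or a further layer.
- Karnin and Liberty [9] obtain $O(\sqrt n/m)$ with equal masses for a single neuron. Their proof needs $R$ to be below the radius of convergence of the Taylor series of the loss.
- Wang, Luo, Poggio, Chuang and Ziyin [15] match moments to obtain $\exp(-cm^{1/n})$ with unequal masses for analytic losses, with constants that depend on the loss. They prove a lower bound of the same form using an adversarial polynomial.

In this paper we find the optimal error as a function of both $m$ and $R$, and we show that multi-layer networks of unbounded width have the same rates as one perceptron. For such networks, $R$ bounds the weights of the first layer. With unequal masses the rate is
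$$m^{-\frac12-\frac1{2n}}\exp\big(-\Theta(m^{1/n}/R)\big)\qquad\text{(Theorems 3 and 5).}$$
In the balanced setting of [7] it is
$$\min\{R,m^{1/n}\}^{\frac{n-1}2}\big/m\qquad\text{(Theorems 4 and 6).}$$
As far as we know, these are the first bounds for the error of multi-layer networks that beat the sampling exponent uniformly in the width and in $R$. The sharp dependence on $R$ appears to be new even for a perceptron. The dimension is fixed throughout, and we do not improve the dependence on $n$ in [9].

The main step is to write a network of any width as a mixture of functions that each depend on only a few half-spaces. A discrepancy estimate for polyhedra then applies to the whole network. The same representation holds after a small imaginary translation of the input, and this lets us multiply the gain from discrepancy by the gain from matching moments.

Section 2 fixes the notation and states two known results. Section 3 gives the reduction algorithm, and Section 4 introduces the norm used to analyse it. The lower bounds are proved for perceptrons in Section 5, and the upper bounds for multi-layer networks in Section 6. Section 7 lists what remains open.

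## 2 Background

Fix $n\ge2$, let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^n$, and put
$$\alpha=\frac12-\frac1{2n},\qquad s=2^{n+1}.$$
The letters $C,c$ denote positive constants that depend only on $n$ and may change from line to line. The total variation of a signed measure $\nu$ is $\|\nu\|$.

### 2.1 Neural Networks

A *dataset* $\mathcal D$ is a finite list of labelled points $(x,c_x)\in\mathbb B\times\{0,1\}$, with repetitions allowed, together with *masses* $p_x>0$ that sum to $1$. It is *uniform* if all masses are equal. A *subset* of $\mathcal D$ consists of some of its entries, with new masses. Let $\sigma(t)=1/(1+e^{-t})$.

**Definition 1.** For $L\ge1$, $B\ge2$ and $R\ge1$, the class $\mathfrak N(L,B,R)$ consists of the networks with at most $L$ layers of the following form.

- A neuron of the first layer computes $\sigma(b+w\cdot x)$ with $\|w\|_2\le R$.
- Any other neuron computes $\sigma(b+\sum_iw_ih_i(x))$, where the $h_i$ are the neurons of the previous layer and $\sum_i|w_i|\le B$.
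- The last layer has one neuron, whose output is denoted by $y(x)$.

Biases and widths are unrestricted. A network with one layer is a *perceptron*.

The *error* of a network $\mathcal N$ is
$$\mathbb E(\mathcal N,\mathcal D)=\sum_{\mathcal D}p_x\,(c_x-y(x))^2 .$$
Its *accuracy* $\mathbb A(\mathcal N,\mathcal D)$ is the total mass of the points with $c_x=\mathbf 1[y(x)\ge\frac12]$. We compare two datasets through
$$\Delta(\mathcal N;\mathcal D,\tilde{\mathcal D})=\max\Big\{|\mathbb E(\mathcal N,\mathcal D)-\mathbb E(\mathcal N,\tilde{\mathcal D})|,\ \|\nabla\mathbb E(\mathcal N,\mathcal D)-\nabla\mathbb E(\mathcal N,\tilde{\mathcal D})\|_\infty\Big\},$$
where the gradient is taken with respect to all weights and biases.

The letter $\Lambda$ denotes a number $B^{\kappa L}$, where $\kappa$ depends only on $n$ and may increase from line to line. Since $B^L\ge2$, any quantity $C\Lambda^C$ is again at most a number of this form. For perceptrons we take $L=1$ and $B=2$, so that $\Lambda$ is a constant.

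The sigmoid is holomorphic for $|\operatorname{Im}z|<\pi$. We use the Fourier transform of the logistic density and the formula that follows from it by inversion, for $z,z'$ in this strip:
$$\int_{\mathbb R}\sigma'(t)e^{-\mathrm i\xi t}dt=\frac{\pi\xi}{\sinh\pi\xi},\qquad
\sigma(z)-\sigma(z')=\int_{\mathbb R}\frac{e^{\mathrm i\xi z}-e^{\mathrm i\xi z'}}{2\mathrm i\sinh\pi\xi}\,d\xi. \tag{1}$$

### 2.2 Discrepancy Theory

The first result is the partial colouring theorem of Lovett and Meka. Their statement gives coordinates arbitrarily close to $\pm1$, and the form below follows by compactness.

**Theorem 1** ([6]). *Let $z^0\in[-1,1]^P$, let $v_1,\dots,v_r\in\mathbb R^P$, and let $\theta_1,\dots,\theta_r\ge0$ satisfy $\sum_j e^{-\theta_j^2/16}\le P/16$. Then there is $z\in[-1,1]^P$ with at least $P/2$ coordinates in $\{-1,1\}$ such that $|\langle z-z^0,v_j\rangle|\le\theta_j\|v_j\|_2$ for all $j$.*

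An *$i$-half-space* is a set $\{\varphi>0\}$ or $\{\varphi\ge0\}$, where $\varphi$ is a possibly constant affine function of $x_1,\dots,x_i$. These sets have $O(k^i)$ traces on $k$ points. Haussler's packing lemma, applied to a maximal separated family of traces, therefore gives the following.

**Theorem 2** ([8]; see [11, Section 5.3]). *Let $Z$ be a list of at most $u$ points of $\mathbb R^n$, let $1\le i\le n$, and let $j\ge0$. There are at most $C2^{ij}$ traces of $i$-half-spaces on $Z$ such that every such trace differs from one of them in at most $u2^{-j}$ points.*

## 3 Representative Datasets

We use the notions of [7], with the isometry in their definition taken to be the identity.

**Definition 2.** A dataset $\tilde{\mathcal D}$ is *$\varepsilon$-representative* of $\mathcal D$ if every point of $\mathcal D$ is within distance $\varepsilon$ of a point of $\tilde{\mathcal D}$ with the same label. It is also *$\lambda$-balanced* if both datasets are uniform and the representatives can be assigned so that each point of $\tilde{\mathcal D}$ represents exactly $\lambda$ points.

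Nearness alone does not make the errors of different points cancel. To obtain cancellation, we also control the moments of each class and its mass on the following sets.

**Definition 3.** A *tower* is a set $H_1\cap\dots\cap H_n$, where each $H_i$ is an $i$-half-space.

The next lemma is a tool, proved by applying Matoušek's chaining argument [10] one coordinate at a time. In the plane, a discrepancy bound for triangles without logarithms is due to Smirnov [14]. We need masses and moment conditions, so we give a full proof.

**Lemma 1.** *Consider $P\ge1$ disjoint pairs of entries of a dataset, each pair having total mass at most $\omega$. The mass can be redistributed within each pair so that at least $P/2$ entries receive mass zero and the following holds. For $\ell\in\{0,1\}$, the signed measure $\nu_\ell$ of the changes of mass at the points with label $\ell$ satisfies:*

1. *$\|\nu_\ell\|\le2\omega P$;*
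2. *$\nu_\ell$ annihilates all polynomials of degree less than $K=\lfloor(P/64)^{1/n}\rfloor$;*
3. *$|\nu_\ell(W)|\le C\omega P^\alpha$ for every tower $W$.*

*Proof.* We first decompose the traces of towers. Given $Z,u,i$, take the family of Theorem 2 at each level $j$, using $\{\emptyset\}$ at level $0$. Assign to each set $U$ of level $j+1$ a parent $U'$ of level $j$ that differs from it in at most $u2^{-j}$ points. Let $\mathcal F_j$ consist of the sets $U\setminus U'$ and $U'\setminus U$. It has at most $C2^{ij}$ members, each of size at most $u2^{-j}$. Every trace occurs at all sufficiently high levels. By following parents, we write its indicator as a finite signed sum of indicators, with at most two from each $\mathcal F_j$.

Apply this construction with $i=1$ and $u=2P$ to the paired entries of one label. Then apply it with $i=2$ and $u=2P2^{-j_1}$ inside each member of $\mathcal F_{j_1}$, and continue up to $i=n$. Do this for both labels. For $\mathbf j=(j_1,\dots,j_n)$, put $a=j_1+\dots+j_{n-1}$ and $|\mathbf j|=a+j_n$. We obtain a family $\mathcal F_{\mathbf j}$ of at most
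$$C2^{j_1+2j_2+\dots+nj_n}\le C2^{n|\mathbf j|-a}$$
sets, each of size at most $2P2^{-|\mathbf j|}$. The trace of a tower on the paired entries of either label is a signed sum with at most $2^n$ terms from each $\mathcal F_{\mathbf j}$. We discard empty sets, so only finitely many families remain.

For a constant $\tau_0$ to be chosen, let
$$\tau=\tau(\mathbf j)=|\mathbf j|-\frac a{2n}-\frac{\log_2P}n+\tau_0 .$$
In these terms,
$$|\mathcal F_{\mathbf j}|\le CP\,2^{-n\tau_0-a/2+n\tau},\qquad |U|\le2^{1+\tau_0}P^{2\alpha}2^{-a/(2n)-\tau}\quad(U\in\mathcal F_{\mathbf j}). \tag{2}$$

Write the two masses of the $r$-th pair as $\omega_r(1\pm z_r)/2$, with $\omega_r\le\omega$ and $z_r\in[-1,1]$. Let $z^0$ describe the current masses. The change in the mass of a set $U$ is $\langle z-z^0,v_U\rangle$, where $\|v_U\|_2\le\omega|U|^{1/2}$. Give each $U\in\mathcal F_{\mathbf j}$ the threshold $\theta_{\mathbf j}=4\sqrt{2n(\ln2)\max\{\tau,0\}}$. By (2),
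$$\sum_{\mathbf j}|\mathcal F_{\mathbf j}|e^{-\theta_{\mathbf j}^2/16}\le CP2^{-n\tau_0}\sum_{j_1,\dots,j_{n-1}}2^{-a/2}\sum_{j_n}2^{-n|\tau|}\le \frac P{32},$$
if $\tau_0$ is large enough in terms of $n$. Property 2 consists of at most $2K^n\le P/32$ linear conditions on $z-z^0$, and we give them the threshold $0$.

Theorem 1 now provides masses for which at least $P/2$ entries vanish and property 2 holds. Property 1 is immediate. Finally, (2) gives
$$|\nu_\ell(W)|\le C\omega P^\alpha\sum_{j_1,\dots,j_{n-1}}2^{-a/(4n)}\sum_{j_n:\ \tau>0}\sqrt\tau\,2^{-\tau/2}\le C\omega P^\alpha.\qquad\square$$

### 3.1 Pair Merging Algorithm

We iterate Lemma 1 on points of small mass, in the spirit of the reduction of nonuniform measures in [13].

**Algorithm 1.** The input is a dataset, some disjoint *groups* of its entries, and a number $t_0\ge0$. An entry is *active* if it has positive mass and shares a group with another entry of positive mass. While the number $t$ of active entries exceeds $t_0$, perform the following round.

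1. Form the largest possible number $u$ of disjoint pairs of active entries, each pair lying inside a group.
2. Apply Lemma 1 to the $P=\lceil u/2\rceil$ pairs of smallest total mass.

The output $\tilde{\mathcal D}$ consists of the entries of positive mass.

**Lemma 2.** *Algorithm 1 terminates and preserves the mass of each group. In every round $t/6\le P\le t$, and each selected pair has mass at most $1/P$. For each $i\ge0$, at most $C$ rounds have $2^i\le P<2^{i+1}$.*

*Proof.* Mass moves only within groups. A group with $k\ge2$ active entries provides at least $k/3$ pairs, so $t/6\le P\le t$. The $P$-th lightest pair has mass at most $1/(u-P+1)\le1/P$. Each round lowers $t$ by at least $P/2\ge t/12$, which proves the remaining claims. $\square$

## 4 A Banach algebra to measure the representativeness of a dataset

We now describe the functions whose averages change little in one round.

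**Definition 4.** A *$k$-step function* is a function $J:\mathbb R^n\to\mathbb C$ with $|J|\le1$ whose value depends only on the signs of $k\ge0$ affine functions. For $T\ge1$, an *atom* is a function $(1+k/T)^{-s}J$, where $J$ is a $k$-step function. Let $\mathcal K_T$ be the closure of the convex hull of the atoms in the topology of pointwise convergence, and put
$$\|f\|_T=\inf\{A>0:f\in A\mathcal K_T\}.$$

The set $\mathcal K_T$ is closed, convex, balanced and invariant under translations. By the Hahn–Banach theorem, $\|f\|_T$ is the supremum of $|\int f\,d\nu|$ over a family of finitely supported complex measures. The triangle inequality therefore extends to series and integrals that converge pointwise.

A product of a $k$-step function and a $k'$-step function is a $(k+k')$-step function, and $1+(k+k')/T\le(1+k/T)(1+k'/T)$. Hence $\mathcal K_T$ is closed under multiplication, and
$$\sup|f|\le\|f\|_T,\qquad\|1\|_T=1,\qquad\|fg\|_T\le\|f\|_T\|g\|_T. \tag{3}$$
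Comparing atoms also gives
$$\|f\|_{T'}\le\|f\|_T\le(T'/T)^s\|f\|_{T'}\qquad(T\le T'). \tag{4}$$

Step functions are related to towers by the usual cylindrical decomposition of an arrangement.

**Lemma 3.** *Every $k$-step function is a linear combination of indicators of towers, with coefficients whose absolute values sum to at most $2^n(1+k)^s$.*

*Proof.* We prove the following by induction on $i$. Given at most $k$ affine functions on $\mathbb R^i$, there is a partition into at most $(1+k)^{2^{i+1}-2}$ cells on which their signs are constant, and the indicator of each cell is a signed sum of at most $2^i$ indicators of towers of $\mathbb R^i$.

The case $i=0$ is trivial. For $i\ge1$, each function involving $x_i$ vanishes on a graph $x_i=g(x_1,\dots,x_{i-1})$. Apply the induction hypothesis to the other functions and to the pairwise differences of the functions $g$. There are at most $k^2$ of these in total.

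Over each resulting cell the graphs have a fixed order. They cut the cylinder above the cell into at most $2k+1$ graphs and bands. Within the cylinder, the indicator of each piece is a difference of two indicators of $i$-half-spaces. Since $2k+1$ and $1+k^2$ are both at most $(1+k)^2$, the count follows. $\square$

The next lemma is what removes the dependence on the width. Inequality (3) alone gives $\|e^{\mathrm ig}\|_T\le e^{\|g\|_T}$. For real $g$, enlarging $T$ reduces this to a constant. The series in the proof is the Poisson estimator from Monte Carlo simulation [5]. Its use here was suggested by Bernoulli factories [12], which simulate a function of a mean from a few samples.

**Lemma 4.** *Let $g$ be real-valued, with $\|g\|_T\le A$ and $A\ge1$. Then, for every $\xi\in\mathbb R$,*
$$\|e^{\mathrm i\xi g}\|_{A^2T}\le e^2\max\{1,|\xi|\}^{2s}.$$

*Proof.* We claim that
$$\|1+\mathrm ig/A^2\|_{A^2T}\le1+2/A^2. \tag{5}$$
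The functions $g$ satisfying (5) form a closed convex set, and the real part of an atom is an atom. It is therefore enough to treat $g=A\theta J$, where $J$ is a real $k$-step function and $\theta=(1+k/T)^{-s}$. In that case
$$1+\mathrm ig/A^2=(1-\theta)+\theta(1+\mathrm iJ/A).$$
Because $J$ is real, $(1+\mathrm iJ/A)/\sqrt{1+A^{-2}}$ is a $k$-step function. By convexity, $(1+k/(A^2T))^s\le1+A^{-2}(\theta^{-1}-1)$. So the left side of (5) is at most
$$\sqrt{1+A^{-2}}\,\Big(1-\theta+\theta\big(1+\tfrac k{A^2T}\big)^s\Big)\le(1+A^{-2})^{3/2}\le1+2A^{-2},$$
as claimed. Now
$$e^{\mathrm ig}=e^{-A^2}\sum_{j\ge0}\frac{A^{2j}}{j!}\,(1+\mathrm ig/A^2)^j,$$
so (3) and (5) give $\|e^{\mathrm ig}\|_{A^2T}\le e^2$. For $|\xi|\le1$, apply this to $\xi g$. For $|\xi|>1$, apply it to $\xi g$ with $A|\xi|$ in place of $A$, and use (4). $\square$

To exploit the moment conditions, we split an analytic function into a part of small norm and a part that is nearly a polynomial. For $0<\rho\le1$ and $F$ holomorphic on $\{z\in\mathbb C^n:|\operatorname{Im}z|<\rho\}$, put
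$$\|F\|_{T,\rho}=\sup_{\eta\in\mathbb R^n,\ |\eta|<\rho}\|F(\cdot+\mathrm i\eta)\|_T .$$

**Lemma 5.** *Let $\|F\|_{T,\rho}\le1$, and let $K\ge0$ be an integer. Then $F=F_1+F_2$ on $\mathbb R^n$, where $\|F_1\|_T\le e^{1-c\rho K}$ and $F_2$ differs on $\mathbb B$ by at most $2e^{-K}$ from a polynomial of degree less than $K$.*

*Proof.* If $K=0$, take $F_2=0$ and the zero polynomial. Otherwise put $M=K/e^2$. Fix a Schwartz function $\phi$ of integral $1$ whose Fourier transform is supported in the unit ball. Let $\Pi$ be convolution with $\phi_M(z)=M^n\phi(Mz)$. For smooth $f$ with bounded derivatives,
$$(I-\Pi)f(x)=\int_{\mathbb R^n}\int_0^1\phi_M(z)\,z\cdot\nabla f(x-tz)\,dt\,dz .$$
By translation invariance, $\|(I-\Pi)f\|_T\le(C/M)\max_i\|\partial_if\|_T$.

Cauchy's formula on polydiscs of radius $\rho/(2\sqrt n)$ gives $\|\partial^\beta F\|_T\le(Cj/\rho)^j$ for $|\beta|=j\ge1$. Since $\Pi$ commutes with derivatives,
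$$\|(I-\Pi)^jF\|_T\le\Big(\frac{Cj}{\rho M}\Big)^j.$$
Take $j=\lfloor c\rho K\rfloor$ with $c$ small, and set $F_1=(I-\Pi)^jF$. Then $\|F_1\|_T\le e^{-j}$, also when $j=0$.

The function $F_2=F-F_1$ is bounded by $2$, and its Fourier transform is supported in the ball of radius $M$. By Bernstein's inequality, its $K$-th derivative in any unit direction is at most $2M^K$ in absolute value. Its Taylor remainder on $\mathbb B$ is thus at most $2M^K/K!\le2e^{-K}$. $\square$

**Proposition 1.** *Let $\nu$ be one of the measures $\nu_\ell$ of Lemma 1, or its product $x_i\nu_\ell$ with a coordinate. Then*
$$\Big|\int f\,d\nu\Big|\le CT^s\omega P^\alpha\,\|f\|_T, \tag{6}$$
$$\Big|\int F\,d\nu\Big|\le CT^s\omega P^\alpha\,e^{-c\rho P^{1/n}}\,\|F\|_{T,\rho}. \tag{7}$$

*Proof.* For $\nu=\nu_\ell$, Lemmas 1 and 3 bound the integral of every atom by $CT^s\omega P^\alpha$, since $1+k\le T(1+k/T)$. The bound passes to $\mathcal K_T$ because $\nu$ has finite support. On $\mathbb B$ we have $x_i=-1+\int_{-1}^1\mathbf 1[x_i>u]\,du$, and the right side has norm at most $1+2^{s+1}$. By (3), inequality (6) also holds for $x_i\nu_\ell$.

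In both cases $\|\nu\|\le2\omega P$, and $\nu$ annihilates the polynomials of degree less than $K'=\max\{K-1,0\}\ge(P/64)^{1/n}-2$. If $\|F\|_{T,\rho}\le1$, then Lemma 5 and (6) give
$$\Big|\int F\,d\nu\Big|\le CT^s\omega P^\alpha e^{-c\rho K'}+4\omega Pe^{-K'}.$$
Since $Pe^{-K'}\le Ce^{-cP^{1/n}}$ and $\rho\le1$, this proves (7). $\square$

## 5 The Perceptron Case

In this section we prove that perceptrons already limit how far a dataset can be reduced. The argument is a version of the Fourier method for irregularities of distribution; see Beck and Chen [3].

Let $S(\mathcal D,\tilde{\mathcal D},R)$ be the supremum of $|\mathbb E(\mathcal N,\mathcal D)-\mathbb E(\mathcal N,\tilde{\mathcal D})|$ over perceptrons with $\|w\|_2\le R$. Consider the signed measure
$$\nu=\sum_{\mathcal D}p_x(1-2c_x)\delta_x-\sum_{\tilde{\mathcal D}}\tilde p_x(1-2c_x)\delta_x .$$
For $\ell\in\{0,1\}$ we have $(\ell-\sigma(t))^2-(\ell-\sigma(-t))^2=(1-2\ell)(2\sigma(t)-1)$. Comparing the perceptrons $(b,w)$ and $(-b,-w)$ gives
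$$\Big|\int\big(\sigma(b+w\cdot x)-\tfrac12\big)\,d\nu(x)\Big|\le S(\mathcal D,\tilde{\mathcal D},R)\qquad(\|w\|_2\le R). \tag{8}$$

Put $a=n^{-1/2}$, so that $[0,a]^n\subset\mathbb B$. A *trigonometric polynomial of degree $q$* is a linear combination of the functions $e^{2\pi\mathrm ik\cdot x/a}$ with $k\in\{-q,\dots,q\}^n$.

**Lemma 6.** *Let $f$ be a trigonometric polynomial of degree $q\ge1$ with mean square at most $1$ on $[0,a]^n$. Suppose that $f\nu$ is a nonnegative measure of total mass at least $\|\nu\|/4$. Then, for every $R\ge1$,*
$$S(\mathcal D,\tilde{\mathcal D},R)\ge c\,\|\nu\|\,q^{-\frac{n+1}2}e^{-Cq/R}.$$

*Proof.* We may assume $\nu\ne0$. Put $\mu=\nu/\|\nu\|$ and $S=S(\mathcal D,\tilde{\mathcal D},R)/\|\nu\|$. Fix a real Schwartz function $\psi$ with $\psi\ge1$ on $\mathbb B$ and Fourier transform supported in the unit ball. Then $\psi f$ has $L^2$ norm at most $C$, and its Fourier transform is supported in the ball of radius $M=2\pi nq+1$. By Fourier inversion and the Cauchy–Schwarz inequality,
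$$\frac14\le\int\psi f\,d\mu\le C\Big(\int_{|\xi|\le M}|\hat\mu(\xi)|^2d\xi\Big)^{1/2}.$$
In polar coordinates, this yields a unit vector $\theta$ with $\int_0^M|\hat\mu(r\theta)|^2dr\ge cM^{1-n}$.

Define
$$\Gamma(t)=\sigma(Rt)-\sigma(R(t-1/M)),\qquad u(b)=\int\Gamma(b-\theta\cdot x)\,d\mu(x).$$
By (8), $|u|\le S$. By (1), for $0<r\le M$,
$$|\hat\Gamma(r)|=\frac{\pi r/R}{\sinh(\pi r/R)}\cdot\frac{2\sin(r/2M)}r\ge\frac cM\,e^{-\pi M/R}.$$
Since $\hat u(r)=\hat\Gamma(r)\hat\mu(r\theta)$, Plancherel's theorem gives
$$\int_{\mathbb R}u^2\ge I:=cM^{-n-1}e^{-2\pi M/R}.$$

Also $0\le\Gamma(t)\le\exp(-R\operatorname{dist}(t,[0,1/M]))$, so $|u(b)|\le e^{-R(|b|-2)}$ for $|b|\ge2$. The integral of $u^2$ over $|b|>2+C'M/R$ is therefore at most $e^{-2C'M}$. Since $R\ge1$, this is at most $I/2$ for a suitable $C'=C'(n)$. It follows that $2(2+C'M/R)S^2\ge I/2$, which proves the lemma. $\square$

Let $G_q=\frac aq\{0,\dots,q-1\}^n$, and let $V_q$ be the span of the functions $e^{2\pi\mathrm ik\cdot x/a}$ with $k\in\{0,\dots,q-1\}^n$. These $q^n$ functions are orthonormal for the uniform probability measures on both $G_q$ and $[0,a]^n$.

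The first lower bound allows the reduced dataset to use new points.

**Theorem 3.** *For every $m\ge1$ there is a uniform dataset $\mathcal D$ such that, for every dataset $\tilde{\mathcal D}$ with at most $m$ points and every $R\ge1$,*
$$S(\mathcal D,\tilde{\mathcal D},R)\ge c\,m^{-\frac12-\frac1{2n}}\exp(-Cm^{1/n}/R).$$

*Proof.* Let $q=\lceil(2m)^{1/n}\rceil$, and let $\mathcal D$ be $G_q$ with all labels $0$. The functions in $V_q$ that vanish at the points of $\tilde{\mathcal D}$ form a subspace of dimension $d\ge q^n-m\ge q^n/2$. Take an orthonormal basis $\phi_1,\dots,\phi_d$ of this subspace, and put $f=q^{-n}\sum_j|\phi_j|^2$.

For any orthonormal basis of $V_q$, the sum of the squared moduli is identically $q^n$. Hence $0\le f\le1$. Since $f$ vanishes on $\tilde{\mathcal D}$, the measure $f\nu$ is nonnegative and has mass $d/q^n\ge1/2$. In particular $1/2\le\|\nu\|\le2$, and Lemma 6 applies. $\square$

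For uniform subsets there is a further obstruction, because their masses are multiples of $1/m$.

**Theorem 4.** *For every $m\ge1$ and $R\ge1$ there is a uniform dataset $\mathcal D$ with $2m$ entries such that every uniform subset $\tilde{\mathcal D}$ with $m$ entries satisfies*
$$S(\mathcal D,\tilde{\mathcal D},R)\ge c\,\frac{\min\{R,m^{1/n}\}^{\frac{n-1}2}}m .$$

*Proof.* Let $q=\max\{2,\lfloor\min\{R,m^{1/n}\}\rfloor\}$, and let $t$ be the largest even integer not exceeding $\min\{q^n,2m\}$. Then $t\ge cq^n$ and $q\le2R$. Form $\mathcal D$ from $t$ points of $G_q$, all with label $0$, using odd multiplicities that sum to $2m$.

At each of these points $|\nu(\{x\})|\ge1/(2m)$, so $\|\nu\|\ge cq^n/m$. Let $f\in V_q$ interpolate the signs of $\nu$ on $G_q$. Its mean square is at most $1$, and $f\nu=|\nu|$. Lemma 6 gives the lower bound $cq^{(n-1)/2}/m$. $\square$

## 6 The Multi-layer Neural Network Case

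We now show that Algorithm 1 attains both rates of Section 5 for multi-layer networks. First we bound the effect of one neuron on the norm. As in the classical functional calculus for Banach algebras [4], we integrate the bound on exponentials against a Fourier transform.

**Lemma 7.** *There is $C_1=C_1(n)\ge2$ such that the following hold for all $b\in\mathbb R$ and $T\ge1$.*

1. *If $h(x)=\sigma(b+w\cdot x)$ and $|w\cdot\eta|\le1$, then $\|h\|_T\le C_1$ and $\|h(\cdot+\mathrm i\eta)-h\|_T\le C_1|w\cdot\eta|$.*
2. *Let $g$ be real-valued with $\|g\|_T\le A$ and $A\ge1$, and let $v$ be complex-valued with $\|v\|_T\le1$. Then*
$$\|\sigma(b+g)\|_{A^2T}\le C_1\sqrt A,\qquad\|\sigma(b+g+v)-\sigma(b+g)\|_{A^2T}\le C_1\|v\|_T .$$

*Proof.* For the first part, write
$$h(x+\mathrm i\eta)=\int_{\mathbb R}\sigma'(u+\mathrm i\,w\cdot\eta)\,\mathbf 1[b+w\cdot x>u]\,du .$$
Each indicator has norm at most $2^s$. Both bounds follow, because $\int|\sigma'|=1$ and $|\sigma''(u+\mathrm i\zeta)|\le Ce^{-|u|}$ for real $|\zeta|\le1$.

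For the second part, (1) gives
$$\|\sigma(b+g)-\sigma(b)\|_{A^2T}\le\int_{\mathbb R}\frac{\|e^{\mathrm i\xi g}-1\|_{A^2T}}{2|\sinh\pi\xi|}\,d\xi .$$
For $|\xi|\le1/A$, the numerator is at most $e^{A|\xi|}-1\le2A|\xi|$ by (3) and (4). Elsewhere it is at most $C(1+|\xi|)^{2s}$ by Lemma 4. So the integral is at most $C\log(2A)\le C\sqrt A$.

Finally, $\sup|v|\le1<\pi$ and $\|e^{\mathrm i\xi v}-1\|_{A^2T}\le|\xi|e^{|\xi|}\|v\|_T$. By (1), (3) and Lemma 4,
$$\|\sigma(b+g+v)-\sigma(b+g)\|_{A^2T}\le C\|v\|_T\int_{\mathbb R}\frac{(1+|\xi|)^{2s}|\xi|e^{|\xi|}}{|\sinh\pi\xi|}\,d\xi\le C\|v\|_T.\qquad\square$$

**Proposition 2.** *Suppose that $\mathcal D'$ is obtained from $\mathcal D$ by one application of Lemma 1. Then, for all $L,B,R$ and all $\mathcal N\in\mathfrak N(L,B,R)$,*
$$\Delta(\mathcal N;\mathcal D,\mathcal D')\le\Lambda\,\omega P^\alpha\exp\Big(-\frac{P^{1/n}}{\Lambda R}\Big).$$

*Proof.* Put $A=(C_1B)^2$, $T_l=A^{2(l-1)}$ and $\rho=(C_1B)^{-L}/R$. We claim that every neuron $h$ of layer $l$ is holomorphic for $|\operatorname{Im}z|<\rho$, and that for $|\eta|<\rho$,
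$$\|h\|_{T_l}\le C_1^2B,\qquad\|h(\cdot+\mathrm i\eta)-h\|_{T_l}\le C_1(C_1B)^{l-1}R|\eta|. \tag{9}$$
For $l=1$ this follows from the first part of Lemma 7. For a neuron of layer $l+1\le L$, put
$$g=\sum_iw_ih_i,\qquad v=\sum_iw_i\big(h_i(\cdot+\mathrm i\eta)-h_i\big).$$
By induction, $\|g\|_{T_l}\le A$ and $\|v\|_{T_l}\le(C_1B)^lR|\eta|\le1$. In particular, the argument of $\sigma$ has imaginary part at most $1$ in absolute value, so the neuron is holomorphic. The second part of Lemma 7 gives (9) for $l+1$, because $C_1\sqrt A=C_1^2B$.

With $T=T_L$, we thus have $T\le\Lambda$, $\rho\ge1/(\Lambda R)$ and $\|h\|_{T,\rho}\le CB$ for every neuron. By (3), the loss $F_\ell=(\ell-y)^2$ satisfies $\|F_\ell\|_{T,\rho}\le\Lambda$. The error changes by $\sum_\ell\int F_\ell\,d\nu_\ell$, and (7) gives the required bound for it.

For the gradient, fix a neuron. The derivative of $F_\ell$ with respect to its bias is $2(y-\ell)$ times a sum over the paths from that neuron to the output. A path contributes the product of its weights and of the factors $h(1-h)$ of its neurons. The absolute values of the products of weights sum to at most $B^{L-1}$. By (3), this derivative has $\|\cdot\|_{T,\rho}$-norm at most $B^{L-1}(CB)^{2L+1}\le\Lambda$.

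The derivative with respect to an incoming weight has one more factor. It is either a neuron of the previous layer, which has norm at most $CB$, or a coordinate $x_i$, which we absorb into the measure. Inequality (7) covers both cases. $\square$

Summing over the rounds gives our main result.

**Theorem 5.** *For every dataset $\mathcal D$ and every integer $m\ge4$, there is an $8m^{-1/n}$-representative subset $\tilde{\mathcal D}$ with at most $m$ points and the following property. For all $L,B,R$ and all $\mathcal N\in\mathfrak N(L,B,R)$,*
$$\Delta(\mathcal N;\mathcal D,\tilde{\mathcal D})\le\Lambda\,m^{-\frac12-\frac1{2n}}\exp\Big(-\frac{m^{1/n}}{\Lambda R}\Big),$$
*where $\Lambda=B^{\kappa L}$ and $\kappa$ depends only on $n$.*

*Proof.* Put $\varepsilon=8m^{-1/n}$. In each class choose a maximal set of entries at mutual distances greater than $\varepsilon$, and let $Q$ be the union of the two sets. If $\varepsilon\ge2$, each set has at most one point. Otherwise, by comparing volumes, each has at most $(4/\varepsilon)^n\le m/4$ points. Thus $|Q|\le m/2$.

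Run Algorithm 1 with the single group $\mathcal D\setminus Q$ and $t_0=m/2$. The output has at most $m$ points. It contains $Q$, so it is $\varepsilon$-representative. By Lemma 2, every round has $P>m/12$, and we may take $\omega=1/P$. Each dyadic range of $P$ occurs at most $C$ times, so
$$\sum_{\text{rounds}}\omega P^\alpha\le Cm^{\alpha-1}. \tag{10}$$
Proposition 2 and the triangle inequality finish the proof. $\square$

The next theorem is the balanced version. It improves any balanced representative dataset without adding points.

**Theorem 6.** *Let a uniform dataset $\mathcal D$ be partitioned into $m$ groups of $\lambda$ entries. One entry can be chosen from each group so that the resulting uniform dataset $\tilde{\mathcal D}$ satisfies*
$$\Delta(\mathcal N;\mathcal D,\tilde{\mathcal D})\le\Lambda\,\frac{\min\{R,m^{1/n}\}^{\frac{n-1}2}}m$$
*for all $L,B,R$ and all $\mathcal N\in\mathfrak N(L,B,R)$. In particular, if $\mathcal D$ has a $\lambda$-balanced $\varepsilon$-representative dataset of size $m$, then it has a $\lambda$-balanced $2\varepsilon$-representative subset of size $m$ that satisfies this bound.*

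*Proof.* Run Algorithm 1 with the given groups and $t_0=0$. Each group keeps mass $1/m$ and ends with one entry. In every round we may take $\omega=\min\{1/P,1/m\}$. By Lemma 2 and Proposition 2,
$$\Delta(\mathcal N;\mathcal D,\tilde{\mathcal D})\le\Lambda\sum_{i\ge0}\min\{2^{-i},m^{-1}\}\,2^{i\alpha}\exp\Big(-\frac{2^{i/n}}{\Lambda R}\Big).$$
We bound the sum in two ways. Dropping the exponential gives $Cm^{\alpha-1}$, because $0<\alpha<1$. This also shows that (10) holds here. Replacing the minimum by $1/m$ gives $C(\Lambda R)^{n\alpha}/m$. Since $n\alpha=(n-1)/2$, the stated bound follows.

For the last claim, group together the points assigned to each representative. Every group then has a single label and diameter at most $2\varepsilon$. $\square$

Next we compare accuracies. For a perceptron, the subsets above retain Matoušek's rate [10] with no condition on the margin. For a multi-layer network, only the points with output near $1/2$ need separate treatment.

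**Theorem 7.** *Let $\tilde{\mathcal D}$ be the subset constructed in Theorem 5 or Theorem 6. Every perceptron satisfies $|\mathbb A(\mathcal N,\mathcal D)-\mathbb A(\mathcal N,\tilde{\mathcal D})|\le Cm^{-\frac12-\frac1{2n}}$. For every $\mathcal N\in\mathfrak N(L,B,R)$ and $0<\gamma<1/2$,*
$$|\mathbb A(\mathcal N,\mathcal D)-\mathbb A(\mathcal N,\tilde{\mathcal D})|\le\beta_\gamma+\Lambda\gamma^{-2s-2}\,m^{-\frac12-\frac1{2n}},$$
*where $\beta_\gamma$ is the mass of the points of $\mathcal D$ with $|y(x)-\frac12|<\gamma$.*

*Proof.* By (6) and (10), for any functions $f_0,f_1$, the averages of $f_{c_x}(x)$ over the two datasets differ by at most
$$CT^sm^{\alpha-1}\max_\ell\|f_\ell\|_T. \tag{11}$$
For a perceptron, the indicator that the prediction equals $\ell$ is a $1$-step function. This gives the first claim.

For a general network, that indicator is a function of $y\in[0,1]$. Bound it below and above on $[0,1]$ by smooth functions $\chi_\ell^\pm:\mathbb R\to[0,1]$ that agree with it when $|y-\frac12|\ge\gamma$. Choose them supported in $[-1,2]$, with $j$-th derivatives at most $C\gamma^{-j}$ for $j\le2s+2$. Then
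$$\int_{\mathbb R}|\hat\chi_\ell^\pm(\xi)|\,(1+|\xi|)^{2s}\,d\xi\le C\gamma^{-2s-2}.$$
By Fourier inversion, (9) and Lemma 4, we have $\|\chi_\ell^\pm(y)\|_T\le C\gamma^{-2s-2}$ for some $T\le\Lambda$.

The accuracy on $\tilde{\mathcal D}$ lies between the averages of $\chi^-_{c_x}(y(x))$ and $\chi^+_{c_x}(y(x))$ over $\tilde{\mathcal D}$. Over $\mathcal D$, both averages are within $\beta_\gamma$ of $\mathbb A(\mathcal N,\mathcal D)$. Now apply (11). $\square$

Finally, Theorems 3 and 5 determine the number of points needed for a given precision. Let $m^*(\delta,R)$ be the least $m$ such that every dataset has a subset of at most $m$ points that preserves the error of all networks in $\mathfrak N(L,B,R)$ to within $\delta$.

**Corollary 1.** *For all $R\ge1$ and $0<\delta\le1$, with implied constants depending only on $n,L,B$,*
$$m^*(\delta,R)\asymp\begin{cases}\delta^{-\frac{2n}{n+1}},&\text{if }\delta\ge R^{-\frac{n+1}2},\\[1mm] R^n\log^n\!\Big(\dfrac{e}{\delta R^{(n+1)/2}}\Big),&\text{if }\delta\le R^{-\frac{n+1}2}.\end{cases}$$

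*Proof.* The class contains all perceptrons with $\|w\|_2\le R$, so both theorems apply. Put $u=m^{1/n}/R$ and $\beta=\delta R^{(n+1)/2}$. The necessary condition from Theorem 3 and the sufficient condition from Theorem 5 both have the form
$$A_1u^{-\frac{n+1}2}e^{-A_2u}\le\beta,$$
with $A_1,A_2>0$ depending only on $n,L,B$. The least solution $u$ is of order $\beta^{-2/(n+1)}$ for $\beta\ge1$, and of order $\log(e/\beta)$ for $\beta\le1$. Both expressions in the statement are at least $1$, so rounding $m=(Ru)^n$ up to an integer $m\ge4$ affects only the constants. $\square$

Because the bounds hold for all networks at once, they apply to a network that was itself trained on $\tilde{\mathcal D}$, by any algorithm. Let $\delta$ be the bound of Theorem 5 or Theorem 6. If a network minimises the error on $\tilde{\mathcal D}$ over a subclass of $\mathfrak N(L,B,R)$ to within $\zeta$, then it minimises the error on $\mathcal D$ over that subclass to within $\zeta+2\delta$. If its gradient on $\tilde{\mathcal D}$ has maximum norm at most $\zeta$, then its gradient on $\mathcal D$ has maximum norm at most $\zeta+\delta$.

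## 7 Conclusions and future work

We have replaced the perceptron estimate of [7] by rates that are optimal in the size of the subset and in the norm of the first-layer weights, with and without the balance condition. The same rates hold for multi-layer sigmoid networks of any width. The subsets remain representative in the geometric sense, so the bound on persistence diagrams in [7, Section 4] still applies to them.

The factor $B^{\kappa L}$ and the dependence on $n$ have not been optimised, and the constants in the exponents of Theorems 3 and 5 differ. We have used Algorithm 1 only to prove existence, without analysing its running time. Finally, Lemma 7 relies on the smoothness of the activation, so the proof does not cover deep ReLU networks.
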